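# The Price of a Segmentation: Optimal Macro-action Beaming for Unknown Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Policy Gradient Theorem gives the same gradient for every fixed segmentation of an output into macro-actions, but the segmentation decides where rollouts can branch. We determine what this restriction costs. Against the best rollout tree designed with knowledge of the reward, the optimal worst-case overhead in tokens spent to find a rewarded output is exactly

$$\Lambda=\sum_{T}\frac{\text{length of macro-action }T}{1+\text{number of tokens after it}}.$$

One reward-independent rule attains $\Lambda$, and no adaptive sampler improves on it. For outputs of $H$ tokens, $\Lambda$ falls from $H$ for GRPO to $1+\frac12+\dots+\frac1H$ for single-token macro-actions. If beams are never beamed again, the best overhead is $\Theta(\sqrt H)$, however the markers are chosen. For gradient variance, the optimal overhead lies between $\Lambda$ and $\Lambda/(2\ln^2 2)\approx1.04\Lambda$, and both constants are sharp.

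## 1 Introduction

Mao, Dong and Dou [1] cut the output of a language model into $K$ macro-actions and prove a Generalized Policy Gradient (GPG) Theorem for these units. Its two extreme cases are the token-level policy gradient and the sequence-level view of GRPO [2]. Their training pipeline also samples extra continuations, called *beams*, at the markers between macro-actions. The choice of markers and the number of beams are left to the user.

The expected gradient cannot guide these choices, because it does not depend on them. The sampling cost does. Early branching wastes tokens when the hard step is late, and late branching wastes them when it is early. This suggests a question: **when we do not know which tokens decide the reward, how much does a segmentation cost?**

We answer with an exact formula for every segmentation, attained by a rule that we call *harmonic beaming* (Theorem 1). We then determine the order of the loss when the number of beaming rounds is limited (Theorem 2). Finally, we show that the same formula governs gradient variance to within a sharp factor of about $1.04$ (Theorem 3).

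## 2 Preliminary

### 2.1 Tasks and Segmentations

Fix a prompt. An output consists of $H$ tokens from a finite vocabulary; Section 4.2 treats variable lengths. We write $\pi(s)$ for the probability of a prefix $s$ under the policy, and discard prefixes of probability zero. A **task** is a policy $\pi$ together with a nonempty set $B$ of rewarded outputs. Suprema over tasks include all finite vocabularies. Let $\rho_t=H-t+1$ be the number of tokens from position $t$ to the end.

A **segmentation** $\mathcal S$ is a sequence $0=t_0<t_1<\dots<t_K=H$. Macro-action $T$ occupies positions $t_{T-1}+1,\dots,t_T$. Define

$$\ell_T=t_T-t_{T-1},\qquad r_T=H-t_T+1,\qquad \Lambda(\mathcal S)=\sum_{T=1}^K\frac{\ell_T}{r_T}=\sum_{T=1}^K\Big(\frac{r_{T-1}}{r_T}-1\Big).\tag{1}$$

Thus $r_0=H+1$ and $r_K=1$. We also set $t_{K+1}=H+1$ and $r_{K+1}=0$.

### 2.2 Beaming Plans

A **plan** $\Gamma$ is a random rooted tree of finite expected size with all leaves at depth $H$. Its shape is drawn first. The root then holds the prompt, and every other node draws a token from $\pi$, given the tokens of its ancestors and using fresh randomness. The plan **respects** $\mathcal S$ if it branches only at depths $t_0,\dots,t_{K-1}$.

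Let $N_t$ be the number of nodes at depth $t$, and let $n_t=\mathbb E N_t$. The expected token cost is $c=\sum_{t=1}^H n_t$. Since $n_t$ is nondecreasing,

$$n_t\rho_t\le c.\tag{2}$$

A useful example is the **$(t,k)$-broom**, which follows one path to depth $t-1$ and then splits into $k$ paths. It costs $t-1+k\rho_t$.

### 2.3 Discovery Cost

A group with no rewarded output gives no learning signal. Let $p(\Gamma)$ be the probability that some leaf is rewarded, and define

$$D(\Gamma)=\frac{c}{p(\Gamma)},\qquad D^*=\inf_\Gamma D(\Gamma).$$

By Wald's identity, $D(\Gamma)$ is the expected cost of drawing whole trees until one contains a rewarded output. The infimum is over all plans, so the benchmark $D^*$ knows the task and may branch at any token. It cannot steer by recognizing good prefixes. A benchmark with that ability could be exponentially faster than any method that sees only outcome rewards.

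Our lower bounds for discovery cover more than plans. An **adaptive sampler** knows $\pi$ but not $B$, and chooses what to generate from all tokens and outcome rewards seen so far. It respects $\mathcal S$ if each step appends one whole macro-action to the prompt or to a macro state already generated. Let $X$ be its token cost up to and including the first rewarded output. Repeating a plan $\Gamma$ is an adaptive sampler with $\mathbb EX\le D(\Gamma)$.

## 3 The Segmentation Price Theorem

### 3.1 Harmonic Beaming

The **harmonic plan** $\Gamma_{\mathcal S}$ begins with one copy of the first macro-action. Each copy of macro-action $T<K$ is followed by an independent number $G$ of copies of macro-action $T+1$, where

$$G\text{ is geometric on }\{1,2,\dots\}\text{ with mean }r_T/r_{T+1}.$$

This rule depends on neither the policy nor the reward.

To analyze it, we attach one number to each task. For a probability distribution $\nu$ on $B$, let $\nu(s)$ be the mass of the outputs that extend $s$, and put

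$$\chi_t(\nu)=\sum_{|s|=t}\frac{\nu(s)^2}{\pi(s)},\qquad \mathcal E=\min_\nu\sum_{t=1}^H\chi_t(\nu).$$

In electrical terms, $\mathcal E$ is the effective resistance between the prompt and $B$ when the edge entering prefix $s$ has resistance $1/\pi(s)$.

### 3.2 Derivation of the Price

**Theorem 1.** *Fix a segmentation $\mathcal S$ and let $\Lambda=\Lambda(\mathcal S)$.*

*(a) On every task, $D(\Gamma_{\mathcal S})\le\Lambda\,\mathcal E\le\Lambda D^*$.*

*(b) Every adaptive sampler that respects $\mathcal S$ has $\sup_{\rm tasks}\mathbb EX/D^*\ge\Lambda$.*

*In particular,*

$$\min_{\Gamma\text{ respects }\mathcal S}\ \sup_{\rm tasks}\ \frac{D(\Gamma)}{D^*}=\Lambda(\mathcal S).$$

**Proof of (a).** The argument is the chain

$$D(\Gamma_{\mathcal S})\overset{1}{=}\Lambda\,\frac{r_1}{p(\Gamma_{\mathcal S})}\overset{2}{=}\Lambda\min_\nu\sum_{T=1}^K(r_T-r_{T+1})\chi_{t_T}(\nu)\overset{3}{\le}\Lambda\,\mathcal E\overset{4}{\le}\Lambda D^*.\tag{3}$$

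We justify its four steps in order.

**1.** The expected number of copies of macro-action $T$ is $r_1/r_T$. Hence $c=\sum_T\ell_Tr_1/r_T=r_1\Lambda$.

**2.** Let $s$ have length $t_T$, with $T\ge1$. Let $h(s)$ be the probability that the subtree of a node holding $s$ contains a rewarded leaf, and put $\phi(s)=r_T/h(s)$. For $T=K$, we have $\phi=r_K-r_{K+1}$ on $B$ and $\phi=\infty$ elsewhere.

For $T<K$, each continuation from $s$ succeeds independently with probability $x=\sum_{s'}\pi(s'\mid s)h(s')$, where $s'$ ranges over extensions of length $t_{T+1}$. With $m=r_T/r_{T+1}$, the geometric generating function gives

$$h(s)=1-\mathbb E(1-x)^G=\frac{mx}{1+(m-1)x}.$$

Taking reciprocals,

$$\phi(s)=(r_T-r_{T+1})+\Big(\sum_{s'}\frac{\pi(s'\mid s)}{\phi(s')}\Big)^{-1}=(r_T-r_{T+1})+\min_q\sum_{s'}\frac{q(s')^2}{\pi(s'\mid s)}\,\phi(s').\tag{4}$$

Here $q$ ranges over probability vectors and $0\cdot\infty=0$. The last equality is Cauchy–Schwarz, with equality at $q(s')\propto\pi(s'\mid s)/\phi(s')$. In the same way, at the root,

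$$\frac{r_1}{p(\Gamma_{\mathcal S})}=\min_q\sum_{|s|=t_1}\frac{q(s)^2}{\pi(s)}\,\phi(s).$$

Substitute (4) repeatedly. The vectors $q$ are chosen freely at each macro state, and their products define a distribution $\nu$ on outputs. The resulting sum is finite exactly when $\nu$ is supported on $B$, and the coefficient of $r_T-r_{T+1}$ is then $\chi_{t_T}(\nu)$.

**3.** Cauchy–Schwarz gives $\nu(s)^2/\pi(s)\le\sum_a\nu(sa)^2/\pi(sa)$, so $\chi_t(\nu)$ is nondecreasing in $t$. Since $r_T-r_{T+1}=t_{T+1}-t_T$,

$$(r_T-r_{T+1})\chi_{t_T}(\nu)\le\sum_{t_T\le t<t_{T+1}}\chi_t(\nu).$$

These ranges are disjoint subsets of $\{1,\dots,H\}$.

**4.** Take any plan with success probability $p>0$. Let $\nu$ be the law of its leftmost rewarded output, given that one exists. The expected number of nodes holding a prefix $s$ of length $t$ is $n_t\pi(s)$, so $p\,\nu(s)\le n_t\pi(s)$. Therefore $\chi_t(\nu)\le n_t/p$, and summing over $t$ gives $\mathcal E\le c/p$. ∎

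**Proof of (b).** We hide one rare decision at the end of a random macro-action.

**1. The task.** Let $m>H+1$ be an integer, and let $\pi$ be uniform on a vocabulary of $m^3$ tokens. Choose $T$ with probability $\ell_T/(r_T\Lambda)$. Then choose a uniformly random set $Z$ of $r_Tm^2$ tokens. An output is rewarded when its token at position $t_T$ lies in $Z$.

**2. The benchmark.** For every such task, the $(t_T,k)$-broom with $k=\lceil\sqrt m\,\rceil$ gives

$$D^*\le\frac{H+kr_T}{1-(1-r_T/m)^k}=(1+o(1))\,m\qquad(m\to\infty).$$

**3. The sampler.** Consider the *null run*, in which every reward is reported as zero. It is independent of $(T,Z)$. With shared randomness, it agrees with the real run through the generation of the first rewarded output.

Fix a budget $\beta\le m^2$, and condition on the null run. Let $k_T$ count its copies of macro-action $T$ completed within that budget, so that $\sum_T\ell_Tk_T\le\beta$. Given $T$, the last tokens of these copies all avoid $Z$ with probability at least

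$$\Big(1-\frac{r_Tm^2}{m^3-m^2}\Big)^{k_T}\ge e^{-r_Tk_T/m'},\qquad m'=m-H-1,$$

where we used $1-y\ge e^{-y/(1-y)}$. In that event $X>\beta$. By Jensen's inequality,

$$\sum_T\frac{\ell_T}{r_T\Lambda}\,e^{-r_Tk_T/m'}\ge\exp\Big(-\frac{\sum_T\ell_Tk_T}{\Lambda m'}\Big)\ge e^{-\beta/(\Lambda m')}.$$

Thus $\Pr(X>\beta)\ge e^{-\beta/(\Lambda m')}$. Integrating over $0\le\beta\le m^2$ gives $\mathbb EX\ge(1-o(1))\Lambda m$ on average over the tasks, and hence for one of them. Divide by the bound on $D^*$ and let $m\to\infty$. ∎

**Remark.** Suppose the benchmark may instead generate its nodes in a predetermined order and stop at the first success. Step 4 of part (a), applied to the outputs completed within $\beta$ tokens, gives $\Pr(X\le\beta)\le\beta/\mathcal E$. Its expected cost is therefore at least $\mathcal E/2$, and harmonic beaming is within $2\Lambda$ of this stronger benchmark.

**Corollary.** *Among segmentations with at most $K$ macro-actions,*

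$$K\big((H+1)^{1/K}-1\big)\le\min_{\mathcal S}\Lambda(\mathcal S)\le K\lfloor H^{1/K}\rfloor.\tag{5}$$

*The bounds coincide when $H+1$ is a $K$-th power.*

**Proof.** The ratios $r_{T-1}/r_T$ in (1) have product $H+1$. Pad them with ones to get $K$ terms and apply the arithmetic–geometric mean inequality. For the upper bound, put $b=\lfloor H^{1/K}\rfloor$, and let $r_1>r_2>\cdots$ be the powers of $b+1$ not exceeding $H$. There are at most $K$ of them, and every ratio is at most $b+1$. ∎

### 3.3 Limited Rounds of Beaming

Harmonic beaming starts beams from other beams. The pipeline described in [1, Section 4] starts them from the initial trajectories, but it may choose markers from the sampled text, for example by entropy. We show that this freedom cannot replace further rounds.

A **$d$-round sampler** generates complete trajectories. An initial trajectory has round $0$ and costs $H$. A beam keeps the first $t$ tokens of an earlier trajectory, costs $H-t$, and has round one greater than that trajectory. No round may exceed $d$. The parent and the position $t$ may depend on $\pi$ and on everything observed.

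**Theorem 2.** *Let $K=d+1$, $H\ge2^K$ and $b=\lfloor H^{1/K}\rfloor$. Then*

$$\frac{b}{2K(K+1)^2}\le\inf_{d\text{-round samplers}}\ \sup_{\rm tasks}\ \frac{\mathbb EX}{D^*}\le Kb.$$

*For fixed $d$, the optimal overhead is therefore $\Theta(H^{1/(d+1)})$.*

**Proof.** A plan with at most $K$ macro-actions can be generated in $K-1$ rounds, so the upper bound follows from Theorem 1 and (5). The lower bound has four steps.

**1. The task.** Put $k=\lceil H/b^{K-1}\rceil$ and $L=kb^{K-1}\ge H$. Let $\pi$ be uniform on $kb$ tokens. For $j=1,\dots,K$, call position $H+1-b^{K-j}$ *pivot $j$*. Choose independent uniformly random token sets $Z_j$, of density $1/k$ for $j=1$ and $1/b$ otherwise. Pivot $j$ is correct if its token lies in $Z_j$, and an output is rewarded if all pivots are correct. Over the choice of the sets, any fixed output has its first $j$ pivots correct with probability $b^{K-j}/L$.

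**2. The benchmark.** Branch $k$ ways just before pivot 1 and $b$ ways just before each later pivot. This costs at most $H+KL\le(K+1)L$. The number $Y_j$ of nodes at pivot $j$ that are correct so far is a branching process, with offspring mean $1$ and offspring variance at most $1$. Thus $\mathbb EY_K=1$ and $\mathbb EY_K^2\le K+1$. Cauchy–Schwarz gives $\Pr(Y_K>0)\ge1/(K+1)$, so $D^*\le(K+1)^2L$.

**3. Some pivot is drawn by an expensive trajectory.** Call the trajectory that drew a token its *author*. Along any output, the author's round increases whenever the author changes. If pivot 1 has an author of round $0$, that author cost $H\ge b^K$. Otherwise the $K$ pivots have authors in only $K-1$ rounds, so some consecutive pivots $j-1$ and $j$ share an author. That author cost at least $b^{K-j+1}$. In either case, some pivot $j$ has an author of cost at least $b^{K-j+1}$, and this author agrees with the output through pivot $j$.

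**4. Counting.** Within budget $\beta$, the null run completes at most $\beta/b^{K-j+1}$ trajectories of cost at least $b^{K-j+1}$. It is independent of the sets $Z_j$. Steps 1 and 3 and a union bound give

$$\Pr(X\le\beta)\le\sum_{j=1}^K\frac{\beta}{b^{K-j+1}}\cdot\frac{b^{K-j}}{L}=\frac{K\beta}{bL}.$$

Hence $\mathbb EX\ge bL/(2K)$ on some task. Divide by the bound in Step 2. ∎

### 3.4 Gradient Variance

Let $f$ be a nonconstant vector-valued function of one output $\tau$. The main example is the GPG integrand with a fixed baseline $R_0$,

$$f(\tau)=\sum_T\nabla_\theta\log\pi_\theta(MA_T\mid MS_T)\,\big(R(\tau)-R_0\big),$$

where $MA_T$ is macro-action $T$, $MS_T$ is the preceding prefix, and $R$ is the reward.

A **weighted plan** also chooses leaf weights $w_i\ge0$ with sum $1$, before any token is drawn. Then $\hat g=\sum_iw_if(\tau_i)$ is unbiased for $\mathbb Ef$. We measure its efficiency by cost times variance:

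$$W(\Gamma)=c\cdot\mathbb E\|\hat g-\mathbb Ef\|^2,\qquad W^*=\inf_\Gamma W(\Gamma),\qquad \Lambda_{\rm var}(\mathcal S)=\inf_{\Gamma\text{ respects }\mathcal S}\ \sup_{\pi,f}\frac{W(\Gamma)}{W^*}.$$

**Theorem 3.** *For every segmentation,*

$$\Lambda\le\Lambda_{\rm var}\le\frac{\Lambda}{2\ln^22}.$$

*The left inequality is an equality if $r_T/r_{T+1}$ is an integer for all $1\le T<K$. For single-token macro-actions, $\Lambda_{\rm var}/\Lambda\to1/(2\ln^22)$ as $H\to\infty$.*

**Proof.**

**1. The worst case of a plan.** Let $\delta_t$ be the mean squared norm of $\mathbb E[f\mid\tau_{\le t}]-\mathbb E[f\mid\tau_{<t}]$. Let $w_e$ be the total leaf weight in the subtree of node $e$, and put $\kappa_t=\mathbb E\sum_{|e|=t}w_e^2$.

Given the shape and weights, $\hat g-\mathbb Ef$ is the sum over nodes of $w_e$ times the increment of the conditional mean at $e$. These increments are martingale differences in breadth-first order. The variance is therefore $\sum_t\kappa_t\delta_t$.

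Cauchy–Schwarz, Jensen's inequality and (2) give $\kappa_t\ge1/n_t\ge\rho_t/c$, so $W^*\ge\sum_t\rho_t\delta_t$. Now suppose the tokens are independent and $f$ depends only on token $t$. This occurs for a policy gradient when both the parameter and the reward concern only that token. Then $(t,k)$-brooms with $k\to\infty$ show that $W^*=\rho_t\delta_t$. Consequently,

$$\sup_{\pi,f}\frac{W(\Gamma)}{W^*}=c\,\max_t\frac{\kappa_t}{\rho_t}.\tag{6}$$

**2. The left inequality.** If the plan respects $\mathcal S$, then $n_t$ and $\kappa_t$ are constant on each macro-action. So (6) equals

$$c\,\max_T\frac{\kappa_{t_T}}{r_T}\ \ge\ \sum_T\ell_Tn_{t_T}\frac{\kappa_{t_T}}{r_T}\ \ge\ \Lambda.$$

When the ratios are integers, exactly $r_T/r_{T+1}$ continuations at marker $T$ and uniform weights give equality.

**3. The right inequality.** Put $x_T=\log_2(r_1/r_T)$. For $u\in[0,1)$, let the **doubling tree** $\Gamma_u$ have $2^{\lfloor x_T+u\rfloor}$ copies of macro-action $T$, all copies at a given marker branching equally. Draw $u$ uniformly, and use $\lceil M2^{-u}\rceil$ independent copies of $\Gamma_u$ with uniform leaf weights. Writing $\{\cdot\}$ for the fractional part,

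$$1\le\frac{N_{t_T}}{M(r_1/r_T)\,2^{-\{x_T+u\}}}\le1+\frac2M.$$

The fractional part is uniform, with $\int_0^12^{-y}dy=1/(2\ln2)$ and $\int_0^12^ydy=1/\ln2$. Hence

$$c\le\Big(1+\frac2M\Big)\frac{Mr_1\Lambda}{2\ln2},\qquad \kappa_{t_T}=\mathbb E\frac1{N_{t_T}}\le\frac{r_T}{Mr_1\ln2}.$$

Insert these in (6) and let $M\to\infty$.

**4. Sharpness.** Take any weighted plan. Put $\epsilon=\max_t\kappa_t/\rho_t$, so that its worst-case ratio is $A=c\epsilon$. Consider the entropy $\eta_t=\mathbb E\sum_{|e|=t}w_e\log_2(1/w_e)$. Jensen's inequality gives $\eta_H\ge-\log_2\kappa_H\ge-\log_2\epsilon$ and $\eta_1\le\log_2n_1\le\log_2(c/H)$. Thus

$$\eta_H-\eta_1\ge\log_2(H/A).\tag{7}$$

The weights at depth $t+1$ arise from those at depth $t$ by $N_{t+1}-N_t$ splits of a weight $x+y$ into $x$ and $y$. Such a split lowers the sum of squares by $2xy$. It raises the entropy by at most $2\sqrt{xy}$, by the inequality [15]

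$$-q\log_2q-(1-q)\log_2(1-q)\le2\sqrt{q(1-q)}\qquad(0\le q\le1).$$

Cauchy–Schwarz, over the splits and over the random tree, now yields

$$\eta_{t+1}-\eta_t\le\sqrt{2(n_{t+1}-n_t)(\kappa_t-\kappa_{t+1})}.\tag{8}$$

Summation by parts and $\kappa_t\le\epsilon\rho_t$ give

$$\sum_{t=1}^{H-1}\rho_{t+1}(n_{t+1}-n_t)=c-Hn_1\le c,$$

$$\sum_{t=1}^{H-1}\frac{\kappa_t-\kappa_{t+1}}{\rho_{t+1}}\le\frac{\kappa_1}{\rho_2}+\sum_{t=2}^{H-1}\frac{\kappa_t}{\rho_t\rho_{t+1}}\le\epsilon(2+\ln H).$$

Sum (8), apply Cauchy–Schwarz with these two bounds, and use (7):

$$\log_2(H/A)\le\sqrt{2A(2+\ln H)}.$$

If $A\le2\ln H$, the left side is at least $(1-o(1))\log_2H$, so $A\ge(1-o(1))\ln H/(2\ln^22)$. If $A>2\ln H$, the same bound holds trivially. Since $\Lambda\sim\ln H$ for single-token macro-actions, the proof is complete. ∎

### 3.5 Relation with Existing Methods

The theorems separate three settings that share one expected gradient.

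(1) **Sequence level.** With $K=1$, all rollouts are independent, as in GRPO. The price is $H$ for both discovery and variance.

(2) **One round of beaming.** The optimal discovery overhead is $\Theta(\sqrt H)$. One fixed marker, about $\sqrt H$ tokens before the end, attains this order. No rule based on tags, entropy or observed rewards improves it in the worst case.

(3) **Token level.** With $K=H$, the price is $\sum_{j=1}^H1/j$. Step 3 of (3) is then an equality, so $D(\Gamma_{\mathcal S})=\Lambda\,\mathcal E$ on every task. By Theorem 2, any overhead of order $\log H$ requires $\Omega(\log H/\log\log H)$ rounds.

## 4 Practical Implementation of Harmonic Beaming

### 4.1 Segmentation and Beaming

- **Place the markers** so that the remaining length shrinks by a constant factor from one to the next.
- **Generate** an initial trajectory.
- **Beam.** At each marker $t_T$ strictly after the trajectory's starting point, with $1\le T<K$, toss a coin with heads probability $1-r_{T+1}/r_T$ until it shows tails. Start one beam for each head.
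- **Recurse** on every beam.

By Theorem 1, a group of independent such trees with total expected cost $C$ contains no rewarded output with probability at most $\exp(-C/(\Lambda D^*))$.

### 4.2 Variable Lengths and Tool Calls

Replace tokens by steps, such as agent turns that include the tool's reply. Assume that branches evolve independently given their shared history, and pad finished outputs with empty steps. Let $c_t>0$ be the expected cost of step $t$ in one ordinary rollout, with any verifier cost included in $c_H$. A plan then costs $\sum_tc_tn_t$. Define

$$\ell_T=\sum_{t_{T-1}<t\le t_T}c_t,\qquad r_T=\sum_{t\ge t_T}c_t,\qquad \Lambda=\sum_T\frac{\ell_T}{r_T},\qquad\mathcal E=\min_\nu\sum_tc_t\chi_t(\nu).$$

Now $r_T-r_{T+1}=\sum_{t_T\le t<t_{T+1}}c_t$, and the four steps of (3) hold as before. The guarantee $D(\Gamma_{\mathcal S})\le\Lambda D^*$ thus needs only the mean step costs, which can be measured without rewards.

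### 4.3 One Family of Trees for Both Criteria

The doubling trees used for variance are also nearly optimal for discovery.

**Proposition 4.** *Draw $u\in[0,1)$ with density $(2\ln2)2^{-u}$ and generate $\Gamma_u$. On every task, this plan has $D\le\Lambda D^*/(2\ln^22)$.*

**Proof.** The expected number of copies of macro-action $T$ is $r_1/r_T$, so $c=r_1\Lambda$. The identity in Step 2 of (3) holds for any positive nonincreasing sequence in place of $r_1,\dots,r_K$. Apply it to $r_T(u)=r_T2^{\{x_T+u\}}$, with $r_{K+1}(u)=0$. The successive ratios of this sequence are the branching numbers of $\Gamma_u$. Replacing $G$ by its mean can only increase $1-\mathbb E(1-x)^G$. Hence, for $\nu$ attaining $\mathcal E$,

$$\frac{r_12^u}{p(\Gamma_u)}\le F(u):=\sum_T\big(r_T(u)-r_{T+1}(u)\big)\chi_{t_T}(\nu),\qquad\int_0^1F(u)\,du\le\frac{\mathcal E}{\ln2}.$$

By Jensen's inequality, the success probability is at least $(2\ln2)\,r_1\int_0^1du/F(u)\ge(2\ln^22)\,r_1/\mathcal E$. Finally, use $\mathcal E\le D^*$. ∎

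## 5 Numerical Comparison

The table evaluates (1) at $H=4095$. Its entries are worst-case overheads computed from the formula; no model was trained.

| Macro-actions $K$ | 1 | 2 | 3 | 4 | 6 | 12 | 4095 |
|---|---|---|---|---|---|---|---|
| Near-equal lengths | 4095 | ≥ 2047 | ≥ 1365 | ≥ 1023 | ≥ 682 | ≥ 341 | 8.89 |
| Optimal markers | 4095 | 126 | 45 | 28 | 18 | 12 | 8.89 |

**Placement matters more than count.** Three markers, after tokens 3584, 4032 and 4088, give a price of 28. Eleven evenly spaced markers give at least 341.

**The guarantee has a cost on some tasks.** Suppose the reward depends on one event at position $t$, of probability $q$ after every prefix. Token-level harmonic beaming costs exactly $\Lambda(t-1+\rho_t/q)$, while independent sampling costs $H/q$. For small $q$, harmonic beaming is about 460 times cheaper at $t=H$ and about 8.9 times dearer at $t=1$. By Theorem 1(b), every sampler suffers a factor arbitrarily close to the latter against the benchmark on some task.

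## 6 Related Work

### 6.1 Tree Rollouts in Policy Optimization

ARPO [3] and TreeRL [4] branch at uncertain tokens. EPIG-Tree [5] derives cost-aware allocations from a variance decomposition and estimates the required variances from pilot rollouts. The closest worst-case analysis we know is [6]. It compares rollout widths with an oracle at a single fork, and randomizes the width to balance the two extreme cases. Theorem 3 treats arbitrary trees of any depth.

Azarmehr, Behnezhad and Ghafari [7] study optimal backtracking guided by the hitting times of individual states, information that our samplers lack. Lee [8] shows that centering and standardizing rewards within a tree change the expected update. Theorem 3 concerns fixed baselines and does not cover those operations.

### 6.2 Random Trees and Universal Strategies

Pemantle and Peres [9] prove that a spherically symmetric tree is at least as likely to contain a path of any prescribed type as a tree with no larger generations. Together with (2), this already gives an upper bound of the kind in Theorem 1(a) when all branching ratios are integers, and hence a logarithmic overhead. Harmonic beaming removes the integrality condition, which yields the exact constant for every segmentation.

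Estimating hitting probabilities by resistance or capacity goes back to Lyons [10] and to Benjamini, Pemantle and Peres [11]. Recursion (4) is an instance of the classical link between geometric branching and random walks [12]. Competing with a strategy tuned to the instance follows the universal restarts of Luby, Sinclair and Zuckerman [13], whose runs share no prefixes. The random phase in the doubling tree is a standard device from online algorithms, related to the logarithmic interval splitting of de Bruijn and Erdős [14].

### 6.3 Our Contribution

To our knowledge, the exact price $\Lambda$ and its optimality among adaptive samplers are new. So are the hierarchy in the number of beaming rounds and the sharp constant $1/(2\ln^22)$ separating variance from discovery. All three are worst-case statements. On a particular family of tasks, entropy or learned values may carry information that allows better performance.

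## 7 Conclusion

Segmentations with the same policy gradient can have very different sampling costs. For an unknown reward, the price of a segmentation is $\sum_T\ell_T/r_T$, and harmonic beaming attains it. The price is smallest when macro-actions shrink geometrically toward the end of the output, and reaching logarithmic overhead requires beaming the beams.
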